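# Greedy Gossip with Lossy Eavesdropping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In greedy gossip with eavesdropping (GGE), a node averages with the neighbor whose overheard value is farthest from its own. The known convergence bound requires every broadcast to be heard. We remove this requirement without changing the algorithm. We assume that nodes know their neighbors' initial values, that the two gossiping nodes communicate reliably, and that each other neighbor misses each broadcast independently with probability $p<1$. On every connected graph with degrees at most $d$, the lossless bound on the averaging time then holds up to a factor $O((1+\ell)^2)$, where $\ell=\log d/\log(1/p)$. For fixed $p>0$ and large $d$, a factor of order $\ell$ is unavoidable. On one family of graphs GGE becomes that much slower than randomized gossip at fixed accuracy, and on another its exponential rate drops by that factor. If broadcasts may be repeated, then for large $d$ and $1-p\ge d^{-1/7}$ the best repetition number has a worst-case transmission overhead of order exactly $1+\ell$.

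## I. Introduction and Background

In the average consensus problem, each of $n$ nodes holds a number, and all nodes must learn the mean through local communication. A gossip algorithm repeatedly activates a random node, which averages its value with that of one neighbor. Üstebay, Oreshkin, Coates and Rabbat [1] proposed to choose that neighbor greedily, using values overheard on the wireless channel. Their main theorem [1, Theorem 3] states that
$$\mathbb E\|x(k)-\bar x\|^2\le A(G)^k\,\|x(0)-\bar x\|^2, \tag{1}$$
where $A(G)$ is the worst expected contraction in one greedy step on the graph $G$. The proof needs every node to know the current value of every neighbor.

Overheard packets are not acknowledged, so some will be lost. Section IV-C of [1] models this by letting each eavesdropper miss each broadcast with probability $p$. It studies the model only by simulation, and finds that GGE still outperforms randomized gossip on 200-node networks at $p=1/2$. The one-step argument behind (1) fails in this model. A stale record can make a close neighbor look distant, or a distant neighbor look close, so an iteration need not make any progress.

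This paper extends (1) to every $p<1$ and every connected graph, assuming exact records at the start. The rate $1-A(G)$ is divided by $O((1+\ell)^2)$, where $\ell=\log d/\log(1/p)$ and $d$ bounds the degrees. When $1-A(G)\le1/(4n)$, as on large grids and random geometric graphs, our factor tends to one as $p\to0$, and (1) is the case $p=0$.

We also show that the dependence on the degree is real. For fixed $p>0$ and large $d$, there are graphs on which lossy GGE needs $\Omega(\ell)$ times as many iterations as randomized gossip to reach a fixed accuracy. On other graphs, the exponential rate is smaller than $1-A(G)$ by a factor $\Omega(\ell)$. For $p\le1/2$, it follows that the lossless bound survives up to a constant on all graphs precisely when $p\le d^{-\Omega(1)}$. For the unmodified algorithm we do not close the gap between $\ell$ and $\ell^2$. When broadcasts may be repeated, our upper and lower bounds on transmissions match, provided $d$ is large and $1-p\ge d^{-1/7}$.

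### A. Background and Related Work

Boyd et al. [2] analyzed randomized gossip through the second eigenvalue of the mean update matrix. The corresponding quantity for GGE, $2n(1-A(G))$, is the constant $\lambda_\infty$ of Bobkov, Houdré and Tetali [3]. Verma et al. [4] and Costantini et al. [5] extended greedy neighbor selection to distributed optimization. In their convergence theorems, the selection uses current information about all neighbors.

For centralized coordinate descent, Nutini et al. [6] treat greedy selection with errors of a prescribed size, and Salehi et al. [7] select coordinates from estimates that are refreshed only occasionally. In our setting the errors are produced by the algorithm itself, and one update can corrupt the records of many nodes. Packet loss has been analyzed for consensus algorithms whose communication pattern does not depend on the values [8], [9]. We know of no earlier rate bound for GGE with missed broadcasts.

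We borrow three ideas. Bounding a delay error by a weighted sum of past steps is standard in asynchronous optimization [10], [11]. Lemma 1 changes a single random bit, as in the finite-energy arguments of percolation theory. Our lower bounds exploit a herd effect similar to the one Mitzenmacher [12] studied in load balancing with old information.

### B. Paper Organization

Section II defines the model. Section III proves the convergence bound, compares lossy GGE with randomized gossip, and gives a worst-case lower bound on the error at all times. Section IV treats repeated broadcasts, and Section V concludes.

## II. GGE with Lossy Eavesdropping

Let $G$ be a connected graph on $n\ge2$ nodes with neighbor sets $\mathcal N_s$, and let $d\ge2$ be an upper bound on its degrees. Let $0\le p<1$, and put
$$q=1-p,\qquad \ell=\frac{\log d}{\log(1/p)},$$
with $\ell=0$ when $p=0$. Logarithms are natural.

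Node $s$ holds a value $x_s$ and a *record* $\hat x_{st}$ for each $t\in\mathcal N_s$. The error of this record is $e_{st}=|x_t-\hat x_{st}|$. Iteration $k=0,1,\dots$ takes $x(k)$ to $x(k+1)$ as follows.

1. A node $s_k$ is activated uniformly at random.
2. It selects a neighbor $t_k$ maximizing the *apparent gap* $|x_{s_k}-\hat x_{s_kt}|$. Ties are broken by a fresh uniformly random ordering of the nodes.
3. The two nodes replace their true values by their average, and each broadcasts its new value.
4. Each of the two updates its record of the other. Every other neighbor of a broadcasting node updates its record if a coin, which succeeds with probability $q$, succeeds.

All activations, orderings and coins are independent. This is the three-transmission algorithm of [1], under the loss model of [1, Section IV-C].

Let $\bar x$ be the vector whose entries all equal the initial mean. As in [1], the averaging time $T_{ave}(\epsilon)$ is the supremum, over nonconstant $x(0)$, of the first $k$ such that
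$$\Pr\big(\|x(k)-\bar x\|\ge\epsilon\|x(0)-\bar x\|\big)\le\epsilon .$$

The algorithm preserves the mean and commutes with shifts, so we take $\bar x=0$ in all proofs. Write $g_k=x_{s_k}(k)-x_{t_k}(k)$. For every fixed vector $u$,
$$\|x(k+1)-u\|^2=\|x(k)-u\|^2-\tfrac12g_k^2+g_k(u_{s_k}-u_{t_k}). \tag{2}$$
In particular, $\|x(k)\|$ never increases, and $\sum_kg_k^2\le2\|x(0)\|^2$. Define
$$a_s(x)=\max_{t\in\mathcal N_s}|x_s-x_t|,\qquad F(x)=\sum_sa_s(x)^2 .$$
The constant in (1) is $A(G)=1-\gamma$, where
$$\gamma=\min\Big\{\frac{F(x)}{2n\|x\|^2}:\ x\ne0,\ \sum_sx_s=0\Big\}. \tag{3}$$

### A. Initialization

Throughout, the records are exact at time zero: $\hat x_{st}(0)=x_t(0)$. This is the idealized initialization of [1], which (1) also presupposes.

## III. Convergence Analysis

### A. Convergence of Lossy GGE

Our main result is the following.

**Theorem 1.** *In the model of Section II, let*
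$$K=\Big(1+\min\big\{9\ell,\ 4\sqrt{pd/q}\big\}\Big)^2,\qquad \gamma_0=\min\Big\{1-A(G),\ \frac1{4n}\Big\}.$$
*Then, for every $x(0)$ and every $k$,*
$$\mathbb E\|x(k)-\bar x\|^2\le\Big(1-\frac{\gamma_0}{K}\Big)^k\|x(0)-\bar x\|^2 .$$
*Consequently $x(k)\to\bar x$ almost surely, and for $0<\epsilon<1$,*
$$T_{ave}(\epsilon)\le\Big\lceil\frac{3\log\epsilon^{-1}}{\log(1-\gamma_0/K)^{-1}}\Big\rceil .$$

*Remark 1.* Testing (3) with the centered indicator of $\lfloor n/2\rfloor$ nodes gives $\gamma\le9/(4n)$. Hence $\gamma_0\ge\gamma/9$ on every graph. Testing with a spatial coordinate gives $\gamma_0=\gamma$ on large grids and, with high probability, on the large random geometric graphs of [1].

*Remark 2.* On the grid, $K=O(1/q)$. On those random geometric graphs, $d=O(\log n)$ with high probability, so $K=O((\log\log n)^2)$ for fixed $p$.

*Remark 3.* The proof applies unchanged if the independent coins have different failure probabilities, each at most $p$.

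Errors in the record of the selected neighbor can be charged to that neighbor's past moves, because each selection makes it broadcast again. Errors in the records of unselected neighbors need a different argument, which we give first.

Say that a neighbor $t\ne t_k$ of $s_k$ is *overlooked* at iteration $k$ if it would be selected were $\hat x_{s_kt}$ replaced by $x_t$. The pair $(s_k,t)$ then becomes *marked*, and it stays marked until $t$ next broadcasts. Let $O_k$ be the set of neighbors overlooked at iteration $k$ whose pairs were not already marked.

**Lemma 1.** *For every $k$,*
$$\mathbb E\sum_{t\in O_k}\big(x_{s_k}(k)-x_t(k)\big)^2\le\frac pq\,\mathbb E g_k^2 .$$

*Proof.* If $p=0$, then $O_k$ is empty, so assume $p>0$. Draw a coin for every iteration, sender and receiver, whether or not it is used.

Fix adjacent nodes $s,t$ and an iteration $j<k$. Let $\mathcal A_{stj}$ be the event that $s_k=s$, that $t\in O_k$, and that the last broadcast of $t$ before iteration $k$ occurred at iteration $j$. An overlooked neighbor has an incorrect record, so such a broadcast always exists. Moreover, $s$ was not the partner of $t$ at iteration $j$, and the coin for this broadcast to $s$ failed.

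Take an outcome in $\mathcal A_{stj}$ and change that one coin to a success. This makes $\hat x_{st}$ correct after iteration $j$. We claim, by induction over the iterations $j<i<k$, that no selection, value or other record changes.

If $s_i\ne s$, the altered record is not read. Suppose $s_i=s$. In the original run $t$ was not selected, since it did not broadcast. It was not overlooked either, since the pair is unmarked at iteration $k$. So $t$ is not selected in the altered run, and the best of the remaining neighbors is the same. This proves the claim.

At iteration $k$ the altered run selects $t$. The change therefore maps $\mathcal A_{stj}$ injectively into the event $\mathcal A'_{stj}$ that $s_k=s$, $t_k=t$, and $t$ last broadcast at iteration $j$. It multiplies probabilities by $q/p$ and preserves $x(k)$. Hence
$$\mathbb E\big[(x_s(k)-x_t(k))^2\,\mathbf 1_{\mathcal A_{stj}}\big]\le\frac pq\,\mathbb E\big[g_k^2\,\mathbf 1_{\mathcal A'_{stj}}\big].$$
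The events $\mathcal A'_{stj}$ are disjoint, so summing over $s,t,j$ proves the lemma. ∎

*Proof of Theorem 1.* For $p=0$, the mean-square bound follows directly from (2) and (3). Assume $p>0$.

*Step 1: parameters.* There is an integer $L\ge0$ such that
$$1+\frac L{\sqrt2}+\sqrt{\frac{d\,p^{1+L/2}}q}+\sqrt{\frac{10p}q}\le\sqrt K. \tag{4}$$
For $L=0$, the left side is at most $1+4\sqrt{pd/q}$, because $d\ge2$. For $L=\lfloor2\ell\rfloor$, we have $d\,p^{(L+1)/2}\le1$. Put $y=\log(1/p)$. The inequality $e^z-1\ge z^2$ for $z\ge0$ gives $\sqrt p/q\le4/y^2$ and $p/q\le1/y^2$. Since $1/y\le\ell/\log2$, the left side of (4) is then at most
$$1+\Big(\sqrt2+\frac{2+\sqrt{10}}{\log2}\Big)\ell\le1+9\ell .$$
One of these two choices satisfies (4).

Fix any $\rho\in(0,1)$ with $n(1-\rho)\le1/(4K)$. By (4), $K\ge\max\{1,L,1/q\}$, so
$$n(1-\rho)\le\min\{1/4,\ 1/L,\ q/2\}. \tag{5}$$
For a horizon $J$ and a nonnegative random sequence $V$, write
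$$[V]=\sum_{k<J}\rho^{-k-1}\,\mathbb EV_k .$$
If $\Psi_k\ge0$ and $\Psi_0=0$, then telescoping gives the implication
$$\mathbb E\Psi_{k+1}\le\rho\,\mathbb E\Psi_k-\mathbb EV_k+b\,\mathbb Eg_k^2\ \text{ for all }k\quad\Longrightarrow\quad[V]\le b\,[g^2]. \tag{6}$$
We will prove that
$$[F(x)]\le nK\,[g^2]. \tag{7}$$

*Step 2: three kinds of error.* At the start of iteration $k$, let $\Delta_{t,i}$ be the absolute change of $x_t$ in its $i$th most recent exchange, or zero if there is no such exchange. Let $\tau_{st}$ be the number of broadcasts by $t$ since $s$ last updated its record. Then $e_{st}\le\sum_{i\le\tau_{st}}\Delta_{t,i}$. Put
$$X_k=\sum_{i\le L}\Delta_{t_k,i},\qquad Y_k=\sum_{L<i\le\tau_{s_kt_k}}\Delta_{t_k,i},\qquad Z_k=\Big(\sum_{t\text{ overlooked at }k}e_{s_kt}^2\Big)^{1/2}.$$
The largest apparent gap of $s_k$ is at most $|g_k|+X_k+Y_k$. A neighbor whose true gap exceeds the largest apparent gap is either $t_k$ or overlooked. In the second case, its true gap exceeds its own apparent gap by at most $Z_k$. Therefore
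$$a_{s_k}(x(k))\le|g_k|+X_k+Y_k+Z_k. \tag{8}$$

*Step 3: recent moves of the selected neighbor.* Suppose $L\ge1$. Let
$$\Psi=\sum_t\sum_{i\le L}(L+1-i)\Delta_{t,i}^2,\qquad Q_t=\sum_{i\le L}\Delta_{t,i}^2 .$$
Both gossiping nodes move by $|g_k|/2$, so
$$\Psi_{k+1}=\Psi_k-Q_{s_k}-Q_{t_k}+\tfrac L2g_k^2 .$$
Since $s_k$ is uniform, $\mathbb EQ_{s_k}\ge\mathbb E\Psi_k/(nL)\ge(1-\rho)\mathbb E\Psi_k$. Also $X_k^2\le LQ_{t_k}$. By (6),
$$[X^2]\le\tfrac12L^2\,[g^2]. \tag{9}$$
This is trivially true for $L=0$.

*Step 4: older moves of the selected neighbor.* Let
$$\psi_{st}=\sum_{i\le\tau_{st}}p^{-i/2}\Delta_{t,i}^2 .$$
When $t$ broadcasts at iteration $k$, the quantity $\psi_{st}$ becomes $p^{-1/2}(\psi_{st}+g_k^2/4)$ if $s$ misses the broadcast, and zero otherwise. Its mean over the coin is thus at most
$$\sqrt p\,\big(\psi_{st}+g_k^2/4\big). \tag{10}$$

Now take $\Psi=\sum_s\sum_{t\in\mathcal N_s}\psi_{st}$. An iteration affects at most $2d$ pairs. Pairs with sender $s_k$ lose, in the mean, at least a fraction $1-\sqrt p\ge q/2$ of their old value. The pair with receiver $s_k$ and sender $t_k$ loses all of it. Hence
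$$\mathbb E\Psi_{k+1}\le\Big(1-\frac q{2n}\Big)\mathbb E\Psi_k-\mathbb E\psi_{s_kt_k}+\frac{d\sqrt p}2\,\mathbb Eg_k^2 .$$
By the Cauchy–Schwarz inequality,
$$Y_k^2\le\psi_{s_kt_k}\sum_{i>L}p^{i/2}\le\frac{2p^{(L+1)/2}}q\,\psi_{s_kt_k}.$$
Using (5) and (6), we obtain
$$[Y^2]\le\frac{d\,p^{1+L/2}}q\,[g^2]. \tag{11}$$

*Step 5: overlooked neighbors.* The true gap of an overlooked neighbor $t$ is at least its apparent gap, so $e_{s_kt}\le2|x_{s_k}-x_t|$. Lemma 1 then gives
$$\mathbb E\sum_{t\in O_k}e_{s_kt}^2\le\frac{4p}q\,\mathbb Eg_k^2 .$$
This time let $\Psi$ be the sum of $e_{st}^2$ over the marked pairs. The error of a pair is constant while the pair stays marked, and activating $t$ removes the mark. Thus
$$\mathbb E\Psi_{k+1}\le\Big(1-\frac1n\Big)\mathbb E\Psi_k+\frac{4p}q\mathbb Eg_k^2,\qquad \mathbb EZ_k^2\le\frac1n\mathbb E\Psi_k+\frac{4p}q\mathbb Eg_k^2 .$$
By (5) and (6), $\frac3{4n}[\Psi]\le\frac{4p}q[g^2]$. Consequently
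$$[Z^2]\le\Big(\frac{16}3+4\Big)\frac pq\,[g^2]\le\frac{10p}q\,[g^2]. \tag{12}$$

*Step 6: conclusion.* We have $\mathbb E\,a_{s_k}(x(k))^2=\mathbb EF(x(k))/n$. Apply Minkowski's inequality to (8), and use (9), (11), (12) and (4). This proves (7).

Telescoping (2) with $u=0$ gives
$$\rho^{-J}\,\mathbb E\|x(J)\|^2=\|x(0)\|^2+(1-\rho)\big[\|x\|^2\big]-\tfrac12[g^2]. \tag{13}$$
By (7) and (3), $\frac12[g^2]\ge(\gamma/K)\big[\|x\|^2\big]$. Choosing $\rho=1-\gamma_0/K$ in (13) proves the mean-square bound.

Markov's inequality gives the bound on $T_{ave}$. Almost sure convergence follows because $\|x(k)\|$ is monotone. ∎

### B. Convergence Rate: Lossy GGE vs. Randomized Gossip

Without losses, the bound (1) is never worse than the corresponding bound for randomized gossip, which selects a uniformly random neighbor. With losses, GGE can be the slower algorithm by an unbounded factor.

For $n$ divisible by $8$, let $G_n$ consist of four cliques of size $n/4$ in a row, with all edges present between consecutive cliques. This is the connectivity graph of four tight clusters of sensors on a line.

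**Theorem 2.** *On $G_n$ we have $\gamma\ge1/(8n)$, and both randomized gossip and lossless GGE satisfy $T_{ave}(\epsilon)\le\lceil24n\log\epsilon^{-1}\rceil$. If $n$ exceeds an absolute constant and $q\ge n^{-1/6}$, then lossy GGE satisfies*
$$T_{ave}(1/5)\ge\frac n{160}\Big(1+\frac{\log n}{\log(1/p)}\Big).$$

*Remark 4.* For fixed $p>0$, lossy GGE thus needs $\Omega(n\log n)$ iterations where randomized gossip needs $O(n)$. This is an asymptotic statement, and it does not conflict with the 200-node experiment in [1].

Both of our lower bounds use the fact that recent values persist in the records of almost all nodes.

**Lemma 2.** *Let $\nu$ exceed an absolute constant, and let $w=\lceil\nu^{3/4}\rceil$. Let $r$ be an integer with $0\le r\le\nu^{1/5}$ and $qp^r\ge\nu^{-1/2}$. Fix a set $U$ of at most $\nu$ nodes, and run the algorithm from any state. With probability at least $1-1/\nu$, the following holds at all times $k\le\nu^{20}$.*

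*Let $S,T\subseteq U$ be any sets of size $w$ such that every node of $S$ is adjacent to every node of $T$. For each $t\in T$, let $v_t$ be any value that $t$ has broadcast during the run and followed by at most $r$ further broadcasts. Then $\hat x_{st}(k)=v_t$ for some $s\in S$ and $t\in T$.*

*If the run starts with exact records, the initial values may be counted as broadcasts.*

*Proof.* Index the coins by sender, receiver and the sender's broadcast number. This does not change the law of the process. In the case of exact records, give the initial values the number zero, with coins that always succeed.

There are at most $\nu^{23w}$ choices of $S$, $T$ and broadcast numbers $i_t\le\nu^{20}$ for $t\in T$. Fix one choice. Call $(s,t)\in S\times T$ *stuck* if its coin number $i_t$ succeeds and its next $r$ coins fail. These events are independent, and the expected number of stuck pairs is at least $w^2\nu^{-1/2}\ge w\nu^{1/4}$.

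By the Chernoff bound, fewer than $w\nu^{1/4}/2$ pairs are stuck with probability at most $\exp(-w\nu^{1/4}/8)$. For large $\nu$, a union bound shows that with probability at least $1-1/\nu$, every choice has more than $rw$ stuck pairs.

During the next $r$ broadcasts of $t$, a stuck record changes only if $s$ is the partner of $t$. This affects at most $rw$ pairs, so some stuck record survives. ∎

*Proof of Theorem 2.* A vector supported on one clique and summing to zero is a Laplacian eigenvector with eigenvalue at least $n/2$. On vectors that are constant on each clique, the Laplacian acts as $n/4$ times the Laplacian of the four-node path. Its smallest positive eigenvalue is therefore $(2-\sqrt2)n/4\ge n/8$. For $x$ of mean zero,
$$\frac{F(x)}{2n}\ge\frac1{2n}\sum_s\frac1{|\mathcal N_s|}\sum_{t\in\mathcal N_s}(x_s-x_t)^2\ge\frac{\|x\|^2}{8n}.$$
The first two expressions are the expected one-step decreases of $\|x\|^2$ under lossless GGE and randomized gossip, respectively. The first assertion follows from Markov's inequality.

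For the lower bound, give half of each outer clique the value $1$ and the other half the value $-1$. This defines four *classes* of size $n/8$. Give the left inner clique the value $1/2$ and the right inner clique the value $-1/2$.

The values of inner nodes, and hence all records of them, stay in $(-1,1)$. Call an inner node *blocked* if its records include both $1$ and $-1$. A blocked node selects an outer node, which lies in its own half of the graph. So an exchange between the two halves requires the activation of an unblocked inner node.

Set
$$r=\Big\lfloor\frac{\log n}{4\log(1/p)}\Big\rfloor,\qquad k^*=\Big\lfloor\frac{(r+1)n}{32}\Big\rfloor .$$
Since $\log(1/p)\ge q\ge n^{-1/6}$, Lemma 2 applies with $\nu=n$. By time $k^*$, at most $n/16$ nodes have broadcast more than $r$ times. Each class therefore contains at least $n/16\ge w$ nodes that have not.

On the event of Lemma 2, fewer than $4w$ inner nodes are unblocked at any time up to $k^*$. The activated node is independent of the current state, so the expected number of exchanges between the halves is at most $k^*(4w+1)/n=O(n^{19/20})$.

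The values in the left half initially sum to $n/8$, and each such exchange changes this sum by at most $1$. With probability at least $1/2$, the sum is still at least $n/10$ at time $k^*$. The sum in the right half is its negative, so in that case
$$\|x(k^*)\|^2\ge n/25\ge\|x(0)\|^2/25 .$$
Hence $T_{ave}(1/5)\ge k^*+1\ge(r+1)n/32$. The stated bound follows from $\lfloor z/4\rfloor+1\ge(1+z)/5$ for $z\ge0$. ∎

### C. Convergence Rate: Worst Case Lower Bound

Theorem 2 leaves open the possibility that losses cause only an initial delay. The next result shows that they can reduce the exponential rate itself, even on slowly mixing graphs.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $p\in(0,1)$, there are connected graphs with arbitrarily large maximum degree $d$ and with $\gamma=\Theta(n^{-11/6})$, and nonconstant initial vectors on them, such that for all $k$,*
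$$\mathbb E\|x(k)-\bar x\|^2\ge\frac1{24}\,e^{-C\gamma k/\ell}\,\|x(0)-\bar x\|^2 .$$
*On these graphs, for all $0<\epsilon<1/48$,*
$$T_{ave}(\epsilon)\ge\frac{\ell}{C\gamma}\log\frac1{48\epsilon}.$$

*Remark 5.* The graph joins two large stars by many parallel paths. A smaller number of decoy nodes keep making large jumps, and stale records of the decoys distract the nodes on the paths.

*Proof of Theorem 3.* Fix $p$ and let the integer $B$ tend to infinity. Constants written $C$, $C_1$ or $c_0$ are absolute, and $C$ may change from line to line. The notation $O(\cdot)$ and $o(\cdot)$ may depend on $p$.

*Step 1: the graph.* Set
$$\nu=64B,\qquad r=\Big\lfloor\frac{\log B}{3\log(1/p)}\Big\rfloor,\qquad D=\Big\lceil\frac{24\nu}r\Big\rceil,\qquad h=B^3,\qquad N=B^6 .$$
The graph has the following nodes.

- Two *hubs*, at levels $-16$ and $16$, are joined by $B$ internally disjoint paths of length $32$.
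- The interior nodes of each path are *gates*, at levels $-15,\dots,15$ in order.
- Each of these 31 levels also has $D$ *decoys*. A decoy is adjacent to both hubs and to all gates of its level.
- Each gate has $h$ pendant leaves, and each hub has $N$. A leaf has the level of its neighbor.

Call hubs and gates *heavy*, and call all non-leaves *core* nodes. The number $D$ has order $B/\log B$. So for large $B$ there are at most $\nu$ core nodes, Lemma 2 applies to them, and $w=o(D)$. Also $2N\le n\le3N$ and $\ell\le20r$.

Let $u$ assign to each node its level. Then $u$ has mean zero, $512N\le\|u\|^2\le CN$, and $F(u)\le CB$.

Given $x$ of mean zero, choose $\alpha$ and $\beta$ so that $z=x-\alpha u-\beta\mathbf 1$ vanishes at both hubs. We claim that
$$\alpha^2\le CF(x)/B,\qquad\|x-\alpha u\|^2\le ChF(x). \tag{14}$$
Let $F_j$ be the sum of $a_s(x)^2$ over the gates of path $j$. Any two values of $x$ on that path differ by at most $C\sqrt{F_j}$. Thus $\alpha^2\le CF_j$ for every $j$, which gives the first inequality.

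For the second, $z_s^2\le CF_j$ at each gate $s$ of path $j$. At a decoy, $|z_s|\le3a_s(x)$. At a leaf attached to $t$, $|z_s|\le a_s(x)+|z_t|$. Summing gives $\|z\|^2\le ChF(x)$. Finally, $\|x-\alpha u\|\le\|z\|$ because $x-\alpha u$ has mean zero.

By (14), $\|x\|^2\le CNF(x)/B$. Together with the test vector $u$, this shows that $\gamma$ is within absolute constant factors of $B/(nN)$, and hence of $n^{-11/6}$.

*Step 2: an estimate for one round.* Let $\Phi$ be the sum of the quantities $\psi_{st}$ from the proof of Theorem 1, over adjacent pairs with $s$ core and $t$ heavy. A heavy node broadcasts whenever one of its leaves is activated. So (10) gives, from any state,
$$\mathbb E\Phi_{k+1}\le\Big(1-\frac{qh}{2n}\Big)\mathbb E\Phi_k+\nu\,\mathbb Eg_k^2 . \tag{15}$$

Put $m=\lceil c_0nN/D\rceil$. We claim that, for small $c_0$ and large $C_1$, conditionally on the history $\mathcal F_j$ before any iteration $j$,
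$$\mathbb E\big[\|x(j+m)\|^2\mid\mathcal F_j\big]\ge\tfrac12\|x(j)\|^2-C_1\big(hF(x(j))+\Phi_j\big). \tag{16}$$

We may assume that the right side is positive. By (14), $\|x(j)-\alpha u\|^2\le(C/C_1)\|x(j)\|^2$, so $\alpha\ne0$. The algorithm commutes with nonzero scalings of the values and records, so we may take $\alpha=1$. Renaming time $j$ as time zero, we then have, for large $C_1$,
$$\|x(0)-u\|^2\le N/2,\qquad\Phi_0\le N .$$

Let $\sigma$ be the first time at which $\|x(k)-u\|^2>N$. It suffices to show that $\Pr(\sigma>m)\ge3/4$. Indeed, $\|u\|\ge22\sqrt N$, so $\sigma>m$ implies $\|x(m)\|\ge\frac{21}{23}\|x(0)\|$, and $\frac34(\frac{21}{23})^2>\frac12$. Steps 3 and 4 prove this probability bound.

*Step 3: exceptional times are rare.* Call a time *inaccurate* if either of the following holds:

- some core node's record of a heavy node has error greater than $1$;
- some hub differs from the mean of its leaves by more than $1$.

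We have $e_{st}^2\le2\psi_{st}/q$ and $\sum_kg_k^2=O(N)$. By (15), the expected number of times of the first kind is $O(n\nu N/h)=O(nN/B^2)$. At a time of the second kind, the conditional mean of $g_k^2$ is at least $N/n$, so there are $O(n)$ such times in expectation. The expected number of core activations at inaccurate times is therefore $O(N/B)$.

Call a time $k$ *regular* if $k\ge2n$ and the window of the preceding $2n$ iterations has three properties:

1. It contains at most $3\nu$ core activations.
2. In each interior level, at least $D/2$ decoys are activated at least twice.
3. At most $D/8$ core activations occur at inaccurate times.

A given decoy is activated at least twice with probability tending to $1-3e^{-2}>0.59$. For different decoys these events are nonpositively correlated, since increasing functions of distinct multinomial counts are [13]. By Chebyshev's inequality, properties 1 and 2 fail with probability $O(1/D)$.

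Each activation lies in at most $2n$ windows, so property 3 fails at $O(nN/(BD))$ times in expectation. Altogether, the expected number of irregular times before $m$ is $O(nN/D^2)$. The expected number of core activations at these times is $O(NB/D^2)=o(N)$.

*Step 4: most gates are distracted.* Let $k<\sigma$ be regular, and fix an interior level. A broadcast by a decoy requires a core activation, and no two decoys are adjacent. So at most $3\nu/r\le D/8$ decoys broadcast more than $r$ times in the window. Hence at least $D/4$ decoys of this level were activated at least twice in the window, only at accurate times, and broadcast at most $r$ times in it.

Consider the second activation of such a decoy. It occurs before $\sigma$, so the mean of each hub's leaves is within $1$ of their level. The hubs are thus within $2$ of $\pm16$, and the decoy's true gap to one of them is at least $14$.

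All neighbors of a decoy are heavy, so its records have error at most $1$. Its true gap to the selected neighbor is therefore at least $12$, and its value jumps by at least $6$. The values before and after this jump were both broadcast within the window.

Let $\mu$ be a median of the midpoints of these jumps. At least $D/8\ge w$ of these decoys broadcast a value at least $\mu+3$ in the window, and at least $D/8$ broadcast a value at most $\mu-3$. On the event of Lemma 2, all but $2w$ gates of the level hold records of both kinds. Each such gate has an apparent gap of at least $3$, whatever its own value.

Suppose a gate with an apparent gap of at least $3$ is activated at an accurate time. If it selects a node of its own level, then $\|x-u\|^2$ does not increase, by (2). Otherwise it selects a heavy node in an adjacent level. Then $|g_k|\ge2$ and $|u_{s_k}-u_{t_k}|=1$, so again (2) shows that there is no increase. Activating a leaf causes no increase either.

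The expected number of iterations before $\min\{m,\sigma\}$ that increase $\|x-u\|^2$ is thus at most
$$\frac mn\,(31D+2+62w+1)+o(N)\le32c_0N .$$
The terms in parentheses account for decoys, hubs, the exceptional gates, and the failure of Lemma 2. By (2), each increase is at most $32^2/2$.

For small $c_0$, Markov's inequality bounds the total increase by $N/2$ with probability at least $3/4$. In that case $\sigma>m$. This proves (16).

*Step 5: from one round to all times.* Start from $x(0)=u$ with exact records. Put $v(k)=\mathbb E\|x(k)\|^2$ and $\rho=8^{-1/m}$. Let $H(J)$ denote $\big[\|x\|^2\big]$ with horizon $J$.

By (16), $v(m)\ge v(0)/3$. So $H(J)\ge mv(0)/3$ for $J\ge m$. For such $J$, (13) and $1-\rho\le3/m$ give $[g^2]\le12H(J)/m$.

For large $B$ we have $n(1-\rho)\le1/(4K)$, so (7) applies. Also, (15) and (6) give $[\Phi]=O(n)[g^2]$. Since $K=O(\log^2B)$, we obtain, uniformly in $J\ge m$,
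$$[hF(x)+\Phi]=O(nhK/m)\,H(J)=o(1)\,H(J).$$

Now take expectations in (16), multiply by $\rho^{-j-m-1}$, and sum over $j<J$. This yields $H(J+m)\ge(4-o(1))H(J)\ge2H(J)$. Since $v$ is nonincreasing,
$$\tfrac13mv(0)\le H(J)\le H(J+m)-H(J)\le8m\rho^{-J}v(J).$$
Thus $v(J)\ge\rho^Jv(0)/24$ for $J\ge m$. The same holds for $J<m$, because $v(m)\ge v(0)/3$.

Finally, $1/m\le CB/(rnN)\le C\gamma/\ell$, which proves the first assertion. At $k=T_{ave}(\epsilon)$ we have $v(k)\le(\epsilon^2+\epsilon)v(0)\le2\epsilon v(0)$, which gives the second. ∎

## IV. GGE with Repeated Broadcasts

Suppose each of the two broadcasts in an iteration is sent $R\ge1$ times, with independent losses. An iteration then costs $1+2R$ transmissions, and the loss probability becomes $p^R$. The case $R=1$ is the original algorithm. Define the worst-case transmission overhead
$$\mathcal C_R(d,p)=\sup\ \frac{(1+2R)\,T_{ave}(\epsilon)}{\gamma^{-1}\log\epsilon^{-1}},$$
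where the supremum is over connected graphs with degrees at most $d$ and over $0<\epsilon\le1/5$. By (1), $\mathcal C_1(d,0)$ is bounded by an absolute constant.

**Theorem 4.** *There are absolute constants $c,C,d_0>0$ such that, for $d\ge d_0$ and $1-p\ge d^{-1/7}$,*
$$c(1+\ell)\le\mathcal C_1(d,p)\le C(1+\ell)^2$$
*and*
$$c(1+\ell)\le\inf_R\,\mathcal C_R(d,p)\le C(1+\ell).$$
*The last upper bound is attained by $R=\max\{1,\lceil\ell\rceil\}$.*

*Remark 6.* In this range of parameters, the overhead of unmodified GGE stays bounded as $d\to\infty$ if and only if $\ell$ does, that is, if and only if $p\le d^{-\Omega(1)}$.

*Proof of Theorem 4.* Replacing $p$ by $p^R$ replaces $\ell$ by $\ell/R$. Theorem 1 and Remark 1 give
$$\mathcal C_R(d,p)\le28\,(1+2R)(1+9\ell/R)^2 ,$$
which implies both upper bounds.

For the lower bounds, let $n$ be the largest multiple of $8$ not exceeding $d$. For large $d$ we have $1-p^R\ge n^{-1/6}$ and $\log n\ge\frac12\log d$. Applying Theorem 2 to $G_n$ gives, for every $R$,
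$$\mathcal C_R(d,p)\ge\frac{(1+2R)\big(1+\ell/(2R)\big)}{1280\log5}\ge\frac{1+\ell}{1280\log5}.\qquad∎$$

## V. Conclusion

With exact initial records, reliable exchanges and independent losses, GGE converges exponentially on every connected graph for every $p<1$. Its rate is at least $1-A(G)$ divided by $O((1+\ell)^2)$. For fixed $p>0$ and large degree, a slowdown of order $\ell$ does occur on some graphs, and losses can make GGE slower than randomized gossip. In the range of Theorem 4, repeating each broadcast about $1+\ell$ times is optimal in the worst case, up to a constant, among all repetition numbers.

The exact worst-case overhead without repetition remains open between $\ell$ and $\ell^2$. The square enters only in (9), which allows a selected neighbor to have drifted through about $\ell$ small moves in one direction. Closing the gap requires deciding whether greedy selection can sustain such drifts.
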